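# Optimal Kurdyka–Łojasiewicz Rates for Regularized Nonconvex Bi-level Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Kurdyka–Łojasiewicz (KŁ) inequality with parameter $\theta<1/2$, proximal gradient-type algorithms converge at the asymptotic rate $O(k^{-1/(1-2\theta)})$. Standard oracle lower bounds cannot show that this rate is optimal, because their dimension grows with $k$. We determine the optimal exponent for deterministic algorithms in every fixed upper-level dimension $d\ge2$, for both function values and model parameters. In the plane, the exponent can be doubled. For $d\ge3$, it cannot be improved, and the proximal BiO-AIDm algorithm of Chen, Kailkhura and Zhou attains it. The bounds match up to constants, except for a logarithmic gap at $d=3$. For $d\ge8$, we prove that the function value rate remains optimal without any regularizer and against randomized algorithms.

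## 1 Introduction

Hyperparameter optimization, meta-learning and data cleaning lead to regularized bi-level problems of the form

$$\min_{x\in\mathbb R^d}F(x):=\Phi(x)+h(x),\qquad \Phi(x):=f(x,y^*(x)),\quad y^*(x)=\arg\min_y g(x,y).\tag{P}$$

Here $g(x,\cdot)$ is strongly convex, while $h$ may be nonsmooth and nonconvex. Chen, Kailkhura and Zhou (2022) proposed the proximal BiO-AIDm algorithm for (P) and analyzed it under the KŁ geometry. Their function value rates are at least linear for $\theta\ge1/2$. For $\theta<1/2$, they obtain the rate $k^{-1/(1-2\theta)}$ that appears throughout the KŁ literature.

There is good reason to hope for a faster algorithm in this last regime. For convex problems, restarted acceleration doubles the exponent, and cutting-plane methods converge linearly in fixed dimension. The usual lower bounds pose no obstacle either. They hide a new coordinate from each query, whereas an asymptotic rate concerns one problem in one space $\mathbb R^d$ as $k\to\infty$. **Our goal is to find the best asymptotic rate that any algorithm can guarantee under the KŁ geometry.**

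### 1.1 Our Contributions

For deterministic algorithms and $\theta\in(0,1/2)$, we obtain the following function value rates.

| Dimension | Attained | Lower bound on a single instance |
|---|---|---|
| $d=2$ | $k^{-2/(1-2\theta)}$ | $k^{-2/(1-2\theta)}$ |
| $d=3$ | $k^{-1/(1-2\theta)}$ | $(k\log^2k)^{-1/(1-2\theta)}$ |
| $d\ge4$ | $k^{-1/(1-2\theta)}$ | $k^{-1/(1-2\theta)}$ |

The bounds on the parameter error are the $\theta$-th powers of these entries. For $d=1$, the function values can be made to converge linearly. The lower bounds hold even when the lower-level problem is solved for free.

These hard instances use a nonconvex regularizer. We also construct a random smooth function on $\mathbb R^8$ on which every randomized algorithm almost surely fails to converge at the rate $o(k^{-1/(1-2\theta)})$.

### 1.2 Related Work

**KŁ rates.** Upper bounds go back to Attouch and Bolte (2009); see also Frankel, Garrigos and Peypouquet (2015). Li and Pong (2018) transfer KŁ exponents from objectives to potential functions, as we do in Proposition 1. For the faster convex rates, see Nemirovski and Nesterov (1985) and Roulet and d'Aspremont (2020).

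**High-dimensional lower bounds.** Carmon et al. (2020) proved that gradient descent is optimal for finding stationary points. Yue, Fang and Lin (2023) proved its optimality under the Polyak–Łojasiewicz (PŁ) inequality. Ji (2025) and Chen, Ji and Zhang (2026) established bi-level lower bounds with explicit condition numbers. In all these constructions, the dimension grows with the number of queries.

**Fixed dimension.** Vavasis (1993) proved planar lower bounds by hiding a narrow valley. Bubeck and Mikulincer (2020) introduced gradient flow trapping. Hollender and Zampetakis (2023) refined it and showed that deterministic unconstrained stationarity in the plane costs $\Theta(1/\epsilon)$, the square root of the gradient descent bound. Our planar algorithm adapts these traps. To our knowledge, previous fixed-dimensional lower bounds for methods that use function values do not go beyond this square root.

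**Unpredictable paths.** Our random velocities follow Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). The avoidance game in Section 4 resembles Conway's (1996) angel problem, but its obstacles grow with age.

## 2 Problem Formulation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\partial$ for the limiting subdifferential.

**Assumption 1.** The function $g(x,\cdot)$ is uniformly strongly convex. The maps $f,\nabla f,\nabla g,\nabla_x\nabla_yg,\nabla_y^2g$ are Lipschitz. The regularizer $h$ is proper, lower semicontinuous and bounded below, and $F$ has bounded sublevel sets.

Then $\nabla\Phi$ is $L$-Lipschitz for some $L$ (Ghadimi and Wang, 2018). Algorithms may know all these constants.

**Definition 1 (KŁ geometry).** $F$ has KŁ parameter $\theta$ if the following holds for each compact set $\Omega$ on which $F$ equals a finite constant $F^*$. There are $c,\varepsilon>0$ such that

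$$\operatorname{dist}(0,\partial F(x))\ge c\,(F(x)-F^*)^{1-\theta}$$

whenever $\operatorname{dist}(x,\Omega)<\varepsilon$ and $F^*<F(x)<F^*+\varepsilon$.

Let $\mathcal P(d,\theta)$ be the class of such problems that satisfy Assumption 1. Throughout, $0<\theta<1/2$. Our hard instances have a unique minimizer $x^*$ and satisfy the stronger condition

$$F(x^*)=0,\qquad \operatorname{dist}(0,\partial F(x))\ge c\min\{F(x),1\}^{1-\theta}\quad\text{for all }x.\tag{1}$$

In particular, they have no other critical point.

**Definition 2 (Oracle).** One call returns one of the following.

1. The exact pair $(\Phi(x),\nabla\Phi(x))$, or the values of $f,g$ and the derivatives in Assumption 1 at one point.
2. For any $v$, any $\beta>0$ and any nonempty closed convex set $K$, a point
$$u\in\arg\min_{u\in K}\Big\{h(u)+\frac{|u-v|^2}{2\beta}\Big\}$$
together with $h(u)$, or a report that $K\cap\operatorname{dom}h=\emptyset$.

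An algorithm may compute arbitrarily between calls. Its output after $k$ calls is $x_k$.

The choice $K=\mathbb R^d$ gives the usual proximal mapping, and a singleton $K$ evaluates $h$. Our planar algorithm also uses line segments.

Any Lipschitz function $\Phi$ with Lipschitz gradient arises from $f(x,y)=\Phi(y)$ and $g(x,y)=\frac12|y-x|^2$. A call of the first type is then simulated by one call to $\Phi$. For lower bounds it therefore suffices to construct $\Phi$ and $h$.

## 3 Attainable Convergence Rates

Proximal BiO-AIDm makes a bounded number of calls per iteration. Its original analysis assumes the KŁ geometry for a potential function. We first record that the geometry of $F$ suffices.

**Proposition 1.** On every problem in $\mathcal P(d,\theta)$, proximal BiO-AIDm, with the hyperparameters of Chen et al. (2022, Proposition 1), converges to a critical point $x^*$, and

$$F(x_k)-F(x^*)\le O(k^{-1/(1-2\theta)}),\qquad |x_k-x^*|=O(k^{-\theta/(1-2\theta)}).$$

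In the plane, it is cheaper to surround a descent path than to follow it. Rescale so that $L=1$. To *scan* a segment at resolution $w$, cut it into pieces $K$ of length at most $w$. From a point of each piece, take a proximal gradient step of size $1$ constrained to $K$, and evaluate $F$ at the result. Each piece that meets $\operatorname{dom}h$ yields a *candidate* $y\in K$ with

$$F(y)\le\min_KF+w^2.\tag{2}$$

**Algorithm 1 (Proximal trapping).** Start from $x\in\operatorname{dom}h$. For $\epsilon=2^{-1},2^{-2},\dots$, run the following stage.

1. For $r=\epsilon,2\epsilon,4\epsilon,\dots$, scan the boundary of the square $Q$ with center $x$ and half-side $r$, at resolution $\sqrt{\epsilon r}$. If a candidate satisfies $F(y)\le F(x)-\epsilon r$, set $x\leftarrow y$ and continue. Otherwise set $r_0=r$, $\alpha=2\epsilon$ and go to step 2.
2. For $r=r_0,r_0/2,\dots,\epsilon$:
   - Scan the lines of a grid of spacing $r/4$ inside $Q$, at resolution $w=\sqrt{\epsilon r}\,(r/r_0)^{1/4}$.
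   - Among $x$ and the candidates with $F(y)+\alpha|y-x|\le F(x)$, move to one of least value.
   - Intersect $Q$ with the $3\times3$ block of cells around the new $x$, and set $\alpha\leftarrow\alpha+5(w^2+\alpha w)/r$.
3. Take an unconstrained proximal gradient step of size $1/2$. Report the result until the next stage ends.

**Proposition 2.** On every problem in $\mathcal P(2,\theta)$, Algorithm 1 converges to a critical point $x^*$, and

$$F(x_k)-F(x^*)=O(k^{-2/(1-2\theta)}),\qquad |x_k-x^*|=O(k^{-2\theta/(1-2\theta)}).$$

For $d=1$, the same procedure with tolerances $2^{-2^i}$ converges linearly in function value.

Neither algorithm needs to know $\theta$.

## 4 Optimality in Every Fixed Dimension

Our main result shows that these exponents cannot be improved.

**Theorem 1.** Let $d\ge2$, and define

$$\Lambda_k=\begin{cases}k^2,&d=2,\\ k\log^2k,&d=3,\\ k,&d\ge4.\end{cases}$$

There is $c=c(d,\theta)>0$ with the following property. For every deterministic algorithm, there is a problem in $\mathcal P(d,\theta)$ satisfying (1) on which, for infinitely many $k$,

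$$F(x_k)-F(x^*)\ge c\,\Lambda_k^{-1/(1-2\theta)},\qquad |x_k-x^*|\ge c\,\Lambda_k^{-\theta/(1-2\theta)}.$$

To see why the threshold is three, normalize a descent path to have unit speed and slope. An adversary answers each query using a function that contains every possible continuation of the path, with heights reflected so that they all lead uphill. The answer remains valid if the true path, $t$ time units later, is at distance of order $\sqrt t$ from the query.

Thus $k$ queries block an area of about $k\,t^{(d-1)/2}$ on a sphere of area $t^{d-1}$. Surrounding the path costs $t^{(d-1)/2}$ queries, while following it costs $t$. The two costs meet at $d=3$.

## 5 Smooth Problems and Randomized Algorithms

In Theorem 1, the regularizer is adapted to the algorithm. In a slightly larger dimension, neither adaptation nor a regularizer is needed.

**Theorem 2.** Let $d\ge8$. There are $c=c(d,\theta)>0$ and a random problem in $\mathcal P(d,\theta)$, with $h=0$ and satisfying (1), such that every randomized algorithm obeys

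$$\limsup_{k\to\infty}\;k^{1/(1-2\theta)}\big(F(x_k)-F(x^*)\big)\ge c\qquad\text{almost surely}.$$

A smooth valley of depth $H$ has width of order at least $\sqrt H$, so a single valley of length $H$ can be followed in about $\sqrt H$ steps. We interrupt the valley with wide chambers whose exits are hidden. The way to each exit is a smaller valley, which has chambers of its own. The construction must also exclude saddle points and local maxima, since they would violate (1).

The same construction applies to the PŁ geometry.

**Corollary 1.** Consider $L$-smooth functions on $\mathbb R^8$ with $|\nabla F|^2\ge2\mu(F-\min F)$. A randomized first-order algorithm that reduces the initial gap by a factor of $40$ with probability above $1/2$ needs $\Omega(L/\mu)$ calls in the worst case.

## 6 Conclusion

The sublinear KŁ exponent is optimal for deterministic algorithms exactly when $d\ge3$. A faster general guarantee therefore requires further assumptions or, possibly in low dimension, randomization. We leave open the logarithmic gap at $d=3$, and the smooth and randomized rates for $d\le7$. Our results concern the dependence on $k$, and do not address the lower-level condition number.

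# Supplementary Materials

Constants $c,C>0$ may change between occurrences. In Appendices D–F they depend only on $d$ and $\theta$.

## A Proof of Proposition 1

Here $k$ counts iterations. Let $\delta_k=|y_{k+1}-y^*(x_k)|$ be the lower-level error. Chen et al. (2022, Proposition 1, Theorem 1 and its proof) show the following. The iterates are bounded, and their limit points form a compact set of critical points with a common value $F^*=\lim F(x_k)$. Moreover, $E_k:=F(x_k)-F^*+\frac78\delta_k^2$ decreases to $0$, with

$$E_{k-1}-E_k\ge c\big(|x_k-x_{k-1}|^2+\delta_{k-1}^2+\delta_k^2\big),$$

$$\operatorname{dist}(0,\partial F(x_k))\le C\big(|x_k-x_{k-1}|+\delta_{k-1}\big).$$

Since $2-2\theta>1$, Definition 1 gives, for large $k$,

$$E_k^{2-2\theta}\le C\big((F(x_k)-F^*)_+^{2-2\theta}+\delta_k^2\big)\le C(E_{k-1}-E_k).$$

This recurrence implies $E_k=O(k^{-1/(1-2\theta)})$, as in Case III of the proof of their Theorem 2. By Cauchy–Schwarz, the distance traveled between iterations $k$ and $2k$ is $O(\sqrt{kE_k})=O(k^{-\theta/(1-2\theta)})$. Summing over dyadic blocks completes the proof. ∎

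## B Proof of Proposition 2

Step 1 terminates because $F$ is bounded below. We claim that, from then until step 3,

$$F(z)+\alpha|z-x|>F(x)\quad\text{for every boundary point }z\text{ of }Q.\tag{3}$$

At the end of step 1, this follows from (2).

Suppose step 2 moves from $x$ to $x'$. By the triangle inequality, (3) persists on the old boundary, and every candidate satisfies $F(y)+\alpha|y-x'|\ge F(x')$. A new boundary point $z$ lies on a scanned piece, so

$$F(z)+\alpha|z-x'|\ge F(x')-w^2-\alpha w.$$

Since $|z-x'|\ge r/4$, the increase of $\alpha$ restores (3).

Over the rounds of step 2, we have $\sum w^2/r=O(\epsilon)$ and $\sum w/r\le\sum\sqrt{\epsilon/r}=O(1)$. Hence $\alpha=O(\epsilon)$ throughout.

The final box has sides at most $\epsilon$. By (3), a minimizer $z$ of $F+\alpha|\cdot-x|$ over this box is interior. Therefore

$$F(z)\le F(x),\qquad |z-x|\le\sqrt2\,\epsilon,\qquad \operatorname{dist}(0,\partial F(z))=O(\epsilon).$$

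The result $x^+$ of step 3 satisfies

$$F(x^+)+\tfrac12|x^+-x|^2\le F(u)+\tfrac32|u-x|^2\quad\text{for all }u.\tag{4}$$

Index the stages by $i$, and let $F^*$ be the limit of the decreasing values $F(x_i^+)$. Taking $u=z_i$ in (4) shows that $F(z_i)\to F^*$. Taking $u$ to be a limit point of $(z_i)$, and using lower semicontinuity, shows that $F(u)=F^*$. Thus every such limit point is critical. Definition 1 on this limit set, together with (4), gives

$$F(x_i^+)-F^*=O\big(\epsilon_i^{1/(1-\theta)}\big).$$

If a stage decreases $F$ by $\Delta$, then $r_0\le\epsilon+2\Delta/\epsilon=O(\epsilon^{\theta/(1-\theta)})$. The scanning costs form geometric series, with total

$$O\big(\sqrt{r_0/\epsilon}\big)=O\big(\epsilon^{-(1-2\theta)/(2-2\theta)}\big).$$

The stage displaces $x$ by $O(r_0+\sqrt\Delta)=O(\epsilon^{\theta/(1-\theta)})$. Summing costs over past stages and displacements over future stages proves both rates.

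For $d=1$, each round scans $O(1)$ points, so a stage costs $O(\log(1/\epsilon))$. With $\epsilon_i=2^{-2^i}$, the first $i+1$ stages cost $O(2^i)$ in total, which gives the linear rate. ∎

## C Auxiliary Lemma for Proving Theorems 1 and 2

Let $\zeta:[0,H]\to\mathbb R^n$ be a path determined by finitely many independent random variables. Fix checkpoints $0\le t_1<\dots<t_N<H$, and put $t_{N+1}=\infty$. Let $\mathcal F_1\subset\dots\subset\mathcal F_N$ be generated by subfamilies of the variables, where $\mathcal F_i$ determines $\zeta$ on $[0,t_i]$. Fix deterministic margins $m_i(s)$.

A player starts in state $1$. In state $i$, it names a point $(s,z)$ with $s\le H$, using $\mathcal F_i$ and the list of past states. The point is a *hit* if

$$s\ge t_{i+1}\quad\text{and}\quad|z-\zeta(s)|\le m_i(s).$$

After a hit, the next state is the least $j$ with $t_j>s$. After a miss, it is $i+1$. The game ends in state $N+1$.

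**Lemma 1.** Suppose that for all $i$, $z$ and $s\in[t_{i+1},H]$,

$$\Pr\big(|z-\zeta(s)|\le m_i(s)\mid\mathcal F_i\big)\cdot\#\{j:t_i<t_j\le s\}\le\tfrac18.\tag{5}$$

Then, with probability at least $3/4$, at least $N/2$ of the states $1,\dots,N$ are visited. Moreover, for each $l$, the $l$-th named point agrees with an $\mathcal F_N$-measurable point whenever it exists.

*Proof.* Fix $i$, and replay the game while declaring every point with $s\ge t_i$ a miss. This replay reaches state $i$, and the point it names there is $\mathcal F_i$-measurable.

If the real game visits $i$, all its earlier points with $s\ge t_i$ were misses. The real game then agrees with the replay up to that moment. By (5), the expected number of states skipped by a move from state $i$ is at most $1/8$.

Summing over $i$ and applying Markov's inequality proves the first claim. The replay with $i=N$ proves the second. ∎

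## D Proof of Theorem 1

### D.1 From a path to an objective

Let $p=1/\theta>2$. For $0\le u\le r\le1$, define a height and a radius by

$$a(r,u)=r^p+r^{p-1}(r-u),\qquad w(r,u)^2=a(r,u)-u^p+r^{2p-2}.$$

Direct differentiation gives, for $r>0$,

$$w(r,u)^2\le(p+1)r^{p-1}(r-u)+r^{2p-2},\qquad|\partial_uw|\le\frac{p+1}2.\tag{6}$$

A *path* is a $2$-Lipschitz map $\eta:[0,1]\to\mathbb R^d$ with $\eta(1)=0$, traversed from $1$ down to $0$. An *obstacle* is a pair $(o,\rho)$ with center $o\in\mathbb R^d$ and *stamp* $\rho\in(0,1)$. The path *avoids* it if

$$|\eta(u)-o|\ge2w(\rho,u)\quad\text{for all }u\le\rho.$$

Suppose a path $\gamma$ avoids a sequence of obstacles with strictly decreasing stamps. Let $\Gamma_r$ be the set of paths that agree with $\gamma$ on $[r,1]$ and avoid all obstacles with stamp greater than $r$. Then $\gamma\in\Gamma_r\subset\Gamma_\rho$ for $r\le\rho$. Define

$$F_\rho(x)=\min\big\{a(r,u):\ \rho\le r\le1,\ 0\le u\le r,\ \eta\in\Gamma_r,\ |x-\eta(u)|\le w(r,u)\big\},$$

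with $\min\emptyset=\infty$, and put $F=F_0$.

The admissible triples $(r,u,\eta)$ form a compact set by Arzelà–Ascoli. Hence these functions are lower semicontinuous, with domains in the ball of radius $4$. Also $F_\rho\ge\rho^p$, and $F$ vanishes only at $x^*=\gamma(0)$. The function $F_\rho$ depends only on $\gamma|_{[\rho,1]}$ and the obstacles with stamp greater than $\rho$.

**Lemma 2.** $F$ satisfies (1).

*Proof.* Let $F(x)=a(r,u)>0$ be attained by $\eta$, and let $t>0$ be small. If $u<r$, pass to the triple $(r,u+t,\eta)$. If $u=r$, pass to $(r-t,r-t,\gamma)$.

In both cases the height falls by at least $r^{p-1}t$. The center and radius of the ball change by $O(t)$, by (6) and $w(r,r)=r^{p-1}$. So there is $x_t$ with $|x_t-x|\le Ct$ and $F(x_t)\le F(x)-r^{p-1}t$.

Since $F(x)\le2r^p$, every Fréchet subgradient at $x$ has norm at least $cF(x)^{1-\theta}$. This bound passes to limiting subgradients. ∎

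**Lemma 3.** Let $K$ be closed and convex, let $\lambda\ge1$, and let $o$ be the projection of $v$ onto $K$. If $(o,\rho)$ is one of the obstacles, then $F+\lambda|\cdot-v|^2$ and $F_\rho+\lambda|\cdot-v|^2$ have the same minimum and minimizers on $K$.

*Proof.* We have $F\le F_\rho$. Suppose $x\in K$ and $F(x)<F_\rho(x)$. Then $F(x)$ is attained by a triple $(r,u,\eta)$ with $r<\rho$. Put $w=w(\rho,u)$ and $w'=w(r,u)<w$. Since $\eta$ avoids $(o,\rho)$, we have $|x-o|\ge2w-w'$.

Move $x$ toward $o$ by the distance $w-w'$, obtaining $x'\in K$. Since $\eta\in\Gamma_\rho$ and $|x'-\eta(u)|\le w$, we have $F_\rho(x')\le a(\rho,u)$. The projection inequality $\langle x-o,o-v\rangle\ge0$ gives

$$\begin{aligned}|x-v|^2-|x'-v|^2&\ge|x-o|^2-|x'-o|^2\\&\ge(w-w')(3w-w')\\&\ge w^2-w'^2>a(\rho,u)-a(r,u).\end{aligned}$$

Hence $F_\rho(x')+\lambda|x'-v|^2<F(x)+\lambda|x-v|^2$, which proves the claim. ∎

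Let $h=F+|\cdot|^2$. Let $\Phi$ be a fixed Lipschitz function with Lipschitz gradient that equals $-|x|^2$ on the ball of radius $4$. Then $\Phi+h=F$, and the problem lies in $\mathcal P(d,\theta)$.

Completing the square turns every proximal call into a minimization of the form in Lemma 3, whatever its stepsize. We may therefore answer a call from $F_\rho$, breaking ties lexicographically, provided that we add its obstacle with stamp $\rho$.

Only proximal calls carry information, so we assume that all calls are proximal. After the $k$-th call we insert one with $K=\{x_k\}$. If it receives stamp $\rho$, then $F(x_k)\ge\rho^p$. It remains to choose the stamps and a path that avoids all the obstacles.

### D.2 Constructing the path

We work in stages. In one stage, choose a small $r$ such that $H=r^{2-p}/2$ equals $2^J$ for a large integer $J$. Put $\sigma=r^{p-1}$ and $n=d-1$. For a $1$-Lipschitz path $\zeta$ with $\zeta(0)=0$, set

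$$\gamma(r-\sigma s)=\gamma(r)+\sigma\,(s,\zeta(s)),\qquad0\le s\le H.$$

This defines $\gamma$ on $[r/2,r]$. Outside the stages, $\gamma$ is stationary. The next stage uses $r'\le\sigma/2$, so all later motion has length at most $\sigma$.

Use coordinates with origin $\gamma(r)$ and unit $\sigma$. Call $o=(o_1,o')$ *safe at time* $t\le H/2$ if

$$|(s,\zeta(s))-o|\ge A\sqrt{1+s-t}\quad\text{for all }s\in[t,H],\qquad A=5\sqrt{p+1}.$$

In that case the entire path avoids the obstacle with center $o$ and stamp $r-\sigma t$. During the stage, this follows from (6). Afterwards, it follows from (6), the bound $1+2H-t\le3(1+H-t)$, and the bound on later motion.

Put $s^*=\min\{o_1+A^2,H\}$. Suppose safety at time $t$ fails at some $s$. Since $A\sqrt{1+s-t}\le A^2+s-t$, we get $s^*\ge t$. Also $|s-s^*|\le A^2+A\sqrt{1+s-t}$, which implies $1+s-t\le C(1+s^*-t)$. Thus, for a constant $A'$,

$$o\text{ is unsafe at }t\quad\Longrightarrow\quad s^*\ge t\ \text{ and }\ |o'-\zeta(s^*)|\le A'\sqrt{1+s^*-t}.\tag{7}$$

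Play the game of Appendix C with

$$t_i=i\ell,\qquad N=\lfloor H/(2\ell)\rfloor,\qquad m_i(s)=A'\sqrt{1+s-t_i},$$

where $\ell\ge4$ is chosen below. For a call with center $o$, the player names $(s^*,o')$. If the next state is $j\le N$, we answer the call with stamp $r-\sigma t_j$. By (7), the center is safe at $t_j$, whether the point was a hit or a miss. The answer depends only on the path up to $t_j$ and on the history, so this is a legal player. A call left unanswered passes to the next stage.

Choose the random velocity

$$\zeta'(s)=\sum_{j=0}^J\alpha_j\,\xi_{j,\lfloor s/2^j\rfloor},\qquad\sum_j\alpha_j\le1.$$

The variables $\xi$ are independent and uniform on the points of $H^{-2}\mathbb Z^n$ in the unit ball. Let $\mathcal F_i$ contain those whose dyadic intervals begin strictly before $t_i$.

If $\tau=s-t_i\ge\ell$, then $[t_i,s]$ contains a dyadic interval of length $2^j\in(\tau/4,\tau/2]$. Its variable is unrevealed and contributes $\alpha_j2^j\xi$ to $\zeta(s)$. The left side of (5) is therefore at most

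$$\frac C\ell\max_j\;2^{j(1-n/2)}\alpha_j^{-n}.$$

So (5) holds with the following choices.

| | $\alpha_j$ | $\ell$ |
|---|---|---|
| $n=1$ | $2^{(j-J)/2}/8$ | $C\sqrt H$ |
| $n=2$ | $1/(2J+2)$ | $CJ^2$ |
| $n\ge3$ | $2^{-j/6}/20$ | $C$ |

In each row the weights sum to at most $1/2$. We then increase $\alpha_{J-1}$ by $1/2$.

Choose $l\in\{\lceil N/2\rceil-2,\lceil N/2\rceil-1\}$ so that the $l$-th call of the stage is an inserted one, say for $x_k$. Then $k\ge cN$, so $\Lambda_k\ge cH$. By Lemma 1, this call is answered within the stage with probability at least $3/4$.

On that event, the last $n$ coordinates of $x_k$ agree with an $\mathcal F_N$-measurable vector $z$. Given $\mathcal F_N$, the endpoint $\zeta(H)$ contains the independent term $\alpha_{J-1}(H/2)\xi_{J-1,1}$. Hence $|z-\zeta(H)|\ge cH$ with probability at least $3/4$.

Fix a realization in which both events occur. Whatever happens in later stages,

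$$F(x_k)\ge(r/2)^p,\qquad|x_k-x^*|\ge\sigma(cH-1)\ge c'r.$$

Finally, $r=(2H)^{-\theta/(1-2\theta)}\ge c\Lambda_k^{-\theta/(1-2\theta)}$. Running infinitely many stages proves the theorem. ∎

## E Auxiliary Lemma for Proving Theorem 2

**Lemma 4.** Let $d\ge8$. For every sufficiently large $H$, there are a random function $\Psi\ge0$ on $\mathbb R^d$ with $C$-Lipschitz gradient and a random point $x^*$ such that:

1. $\Psi(x)=\frac12|x|^2$ for $|x|\ge CH$, and $\Psi(x)=\frac12|x-x^*|^2$ for $|x-x^*|\le1$. Also $\Psi(0)\le20H$.
2. At each point, either $|\nabla\Psi|^2\ge c\Psi$, or both $|\nabla\Psi|\ge c$ and $\Psi\le CH$.
3. For every algorithm, with probability at least $3/4$, its first $cH$ queries all have $\Psi\ge H$.

### E.1 Construction

Write $x=(s,z)\in\mathbb R\times\mathbb R^n$, where $n\ge7$. For a large constant $C_0$, choose scales

$$H_{j+1}=H_j^{5/4},\qquad H_J=H,\qquad C_0\le H_0<C_0^{5/4}.$$

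Put $w_j=H_j^{1/2}$ and $R_j=H_j^{0.78}$. Then

$$R_{j-1}\le w_{j+1}=R_jH_j^{-0.155},\qquad R_j=H_{j-1}^{0.975}.\tag{8}$$

Fix a smooth function $\phi$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $\phi'>0$ in between. The *tube* with center $q(s)$ and radius $r(s)$ is the function $\phi(|z-q(s)|/r(s))$.

A *course of level $j$* is a random function on $[0,H_j]\times\mathbb R^n$ of the form

$$B=(1-\chi)B^{\rm in}+\chi\cdot(H_j+s).$$

We call $H_j+s$ its *plain*, and $-s$ the *floor*. The interval $[0,H_j]$ is divided into *moves* of length $R_j$, then $M_j$ *child intervals* of length $H_{j-1}$ placed among them, and a final remainder. Here $M_0=0$, and for $j\ge1$,

$$M_j=\Big\lfloor\frac{H_j-5R_j}{H_{j-1}+2R_j}\Big\rfloor.$$

Outside the child intervals, $B^{\rm in}$ is the floor and $\chi$ is a tube. During a move, a parameter changes from its old value to its new value with weight $\phi(3t)$, where $t\in[0,1]$ is the elapsed fraction of the move.

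Draw independent *waypoints* $q_1,\dots,q_{M_j+1}$ uniformly from the ball of radius $R_j$. The last one is the *exit* $\xi$ of the course. The schedule is as follows.

1. Start with center $0$ and radius $2w_{j+1}$. Narrow the radius to $w_j$, make one idle move, and move the center to $q_1$.
2. For $l=1,\dots,M_j$:
   - On the next child interval $[t,t+H_{j-1}]$, set $B^{\rm in}=-t+B_l(s-t,z-q_l)$. Here $B_l$ is an independent course of level $j-1$, with exit $\xi_l$.
   - During the child's first idle move, widen our tube to radius $3R_{j-1}$.
   - During the child's second idle move, raise a *back wall*. That is, let $\omega$ go from $0$ to $1$ in
   $$1-\chi=\Big(1-\phi\Big(\frac{|z-q_l|}{3R_{j-1}}\Big)\Big)\Big(1-\omega\,\phi\Big(\frac{|z-q_l-\xi_l|}{w_j}\Big)\Big).$$
   This leaves the tube with center $q_l+\xi_l$ and radius $w_j$.
   - After the child interval, move the center to $q_{l+1}+\xi_l$. Call this the child's *exit move*. Then move the center to $q_{l+1}$.
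3. Make a second idle move, widen the radius to $2w_{j+1}$, and keep the tube fixed until $s=H_j$.

A course equals its plain for $|z|\ge3R_j$. Near both ends of a child interval, the child equals the floor on the support of $1-\chi$. Hence $B$ is smooth. Also $B\ge-s$.

From now on, $B$ is a course of level $J$. At this top level only, we keep the radius at $w_J$ in steps 1 and 3. By (8), the number of level-$0$ courses it contains is

$$N=\prod_{j=1}^JM_j\ge\frac H{H_0}\prod_{j=0}^{J-1}\big(1-CH_j^{-0.025}\big)\ge cH.$$

### E.2 Gradient bounds

At level $j$, we have $|\nabla\chi|\le C/w_j$ and $\|\nabla^2\chi\|\le C/w_j^2$. The plain exceeds $B^{\rm in}$ by an amount in $[H_j/2,3H_j]$.

At a given point, consider the highest level with $\chi>0$. If there is none, then $\nabla B=(-1,0)$. Otherwise the schedule shows that, at this level, $B^{\rm in}$ is locally one of:

- the floor;
- the child's plain;
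- an interpolation of these two by a child tube $\tilde\chi$ concentric with $\chi$.

At most two levels are involved. Therefore $\|\nabla^2B\|\le C$, independently of $J$, and $|\nabla B|\le C\sqrt H$.

On a back wall, $B^{\rm in}$ is the child's plain and $\partial_s\chi\ge0$. So $\partial_sB\ge1$ there.

Elsewhere, let $\rho$ be the distance from the common center of the tubes. Each tube contributes a nonnegative term to $\partial_\rho B$ and satisfies $|\partial_s\chi|\le C\partial_\rho\chi$. If $\lambda$ denotes the weight of the floor in $B$, it follows that

$$\partial_sB=1-2\lambda+O(\partial_\rho B).\tag{9}$$

If $\lambda\notin[1/4,3/4]$, then (9) gives $|\nabla B|\ge c$. Otherwise $\lambda=(1-\chi)(1-\tilde\chi)$, with $\tilde\chi=0$ when absent. Both tube values are then at most $3/4$, and one is at least $1/8$. That tube contributes at least $c$ to $\partial_\rho B$, because its height exceeds its radius. Thus $|\nabla B|\ge c$ everywhere.

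### E.3 Closing the ends

Let $w=w_J$. For $s\le0$, set

$$B=-s+A(s)\phi(|z|/w),$$

where $A(s)=H+2s$ on $[-H/4,0]$, $0\le A\le H$, and $|A'|,|A''|\le2$.

For $s\ge H$, let $\chi=\phi(|z-\xi|/w)$ and set

$$B=(1-\chi)\Big(b(s)+\tfrac12\omega(s)|z-\xi|^2\Big)+\chi\cdot(H+s).$$

Here $b(H)=-H$, and $b'(s)$ is $s-20H$ clipped to $[-1,1]$. The function $\omega$ rises smoothly from $0$ to $1$ on $[H,19H]$, with $0\le\omega'\le1/(10H)$ and $|\omega''|\le C/H$.

Let $r(s)$ rise smoothly from $0$ to $3R_J$ on $[-H/4,0]$, following the profile $\phi$, and be constant on both sides. Define

$$W=\tfrac12(|z|-r(s))_+^2+\tfrac12\operatorname{dist}(s,[-H,21H])^2,\qquad\Psi_0=B+W-b(20H),$$

and put $x^*=(20H,\xi)$. Then $\Psi_0\ge0$, $\Psi_0(0)\le20H$, and $\Psi_0=\frac12|x-x^*|^2$ on the unit ball around $x^*$. Outside that ball, $|\nabla\Psi_0|\ge c$, by the following cases.

- **$s\le-H/4$.** If $|z|>w$, the radial derivative is at least $w$. Otherwise $\partial_s\Psi_0\le-1$.
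- **$-H/4\le s\le0$.** The argument of (9) applies, since $|\partial_sW|\le C\partial_\rho W$.
- **$0\le s\le H$.** Either $W=0$, or $\partial_s\Psi_0=1$.
- **$H\le s\le19H$.** The argument of (9) applies with an extra error of at most $1/5$.
- **$s\ge19H$.** If $\chi\ge3/4$, then $\partial_s\Psi_0\ge1/2$. If $0<\chi<3/4$, the radial derivative is at least $w/4$. If $\chi=0$, the gradient norm is at least $\min\{1,|x-x^*|\}$.

Furthermore, $|\nabla W|^2\ge2W$ and $|\nabla B|\le C\sqrt H$. When $\Psi_0$ exceeds a large multiple of $H$, we have $W\ge\Psi_0/2$, and hence $|\nabla\Psi_0|^2\ge c\Psi_0$. So $\Psi_0$ satisfies item 2.

Finally, let $D=\Psi_0-\frac12|x|^2$. For a large constant $C_1$, set

$$\Psi=\tfrac12|x|^2+\big(1-\phi(|x|/(C_1H))\big)D.$$

On the transition annulus, $|D|\le CH|x|$ and $|\nabla D|\le CH$, with $C$ independent of $C_1$ once $H$ is large. Hence $|\nabla\Psi|\ge|x|/2$ and $\Psi\asymp|x|^2$ there. The gradient of $\Psi_0$ is $C$-Lipschitz on $|x|\le2C_1H$, so the gradient of $\Psi$ is $C$-Lipschitz everywhere. This proves items 1 and 2.

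### E.4 The query bound

Let $\zeta(s)$ be the center of the tube of the innermost course containing $s$. Let $t_1<\dots<t_N$ be the left endpoints of the level-$0$ courses, and let $\mathcal F_i$ contain the waypoints used before $t_i$.

The *extended interval* of a course is its interval together with its exit move, if it has one. For $s\ge t_{i+1}$, take the lowest-level course that contains $t_i$ and whose extended interval contains $s$. If its level is $j$, put $m_i(s)=20w_{j+1}$.

By minimality, $s$ lies beyond the exit move of the child containing $t_i$. The schedule then shows that $\zeta(s)$ contains an unrevealed waypoint of this level-$j$ course with coefficient at least $1/2$. At most $H_j$ checkpoints lie in $(t_i,s]$. So the left side of (5) is at most

$$H_j\Big(\frac{40w_{j+1}}{R_j}\Big)^7=40^7H_j^{-0.085}\le\frac18,$$

provided $C_0$ is large.

For a query $(s,z)$, let the player name $(\min\{s,H\},z)$. Suppose the next state $i'$ is at most $N$. We check that the player can compute the answer.

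If $s<t_{i'}$, the answer is determined by $\mathcal F_{i'}$. Otherwise the point was a miss. If $s>H$, it lies on the top plain. If $s\le H$, take $j$ as above.

- When $s$ is in the interval of the level-$j$ course, that course equals its plain near the query. Indeed, by (8), its region $\{\chi<1\}$ lies within $12w_{j+1}$ of $\zeta(s)$.
- The parent's tube around the exit, if already present, equals $1$ near the query. This also covers the exit move.
- All remaining tubes of the ancestors have centers determined by $\mathcal F_i$.

Thus the player can compute $B$ near the query, and hence $\Psi$ and $\nabla\Psi$.

Every query answered in this way has $B\ge-H$, and so $\Psi\ge H$. By Lemma 1, at least $N/2-1\ge cH$ queries are answered with probability at least $3/4$. This proves item 3. ∎

## F Proofs of Theorem 2 and Corollary 1

Take independent functions $\Psi_i$ from Lemma 4, with parameters $H=T_i$ and minimizers $x_i^*$. Put

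$$\sigma_0=1,\qquad\sigma_i=T_i^{-(1-\theta)/(1-2\theta)}.$$

Then $\sigma_i^2T_i=T_i^{-1/(1-2\theta)}$ and $\sigma_i=(\sigma_i^2T_i)^{1-\theta}$. Since $\sigma_iT_i\to0$ as $T_i\to\infty$, we can let $T_i$ grow so fast that $2CT_i\sigma_i\le\sigma_{i-1}$, with $C$ from item 1.

Start from $G_0=\frac12|x|^2$ and $v_1=0$. Obtain $G_i$ from $G_{i-1}$ by replacing it, on the ball $\mathcal B_i$ with center $v_i$ and radius $\sigma_{i-1}$, with

$$\sigma_i^2\,\Psi_i\big((x-v_i)/\sigma_i\big).$$

Put $v_{i+1}=v_i+\sigma_ix_i^*$. By item 1, the two functions agree near the boundary of $\mathcal B_i$. The balls shrink to a point $x^*$, and $G_i$ converges to a function $F\ge0$ with $C$-Lipschitz gradient that vanishes only at $x^*$. To make $F$ Lipschitz, replace it and every $G_i$ by $2|x|-2$ for $|x|\ge2$.

By item 2, each point of $\mathcal B_i\setminus\mathcal B_{i+1}$ satisfies either $|\nabla F|\ge c\sqrt F$ or

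$$|\nabla F|\ge c\sigma_i=c(\sigma_i^2T_i)^{1-\theta}\ge c'F^{1-\theta}.$$

This proves (1). Outside $\mathcal B_i$, the coercive function $G_{i-1}$ has no critical point. It is therefore at least its boundary value $\sigma_{i-1}^2/2\ge\sigma_i^2T_i$ there.

Let $k_i=\lfloor cT_i\rfloor-1$, with $c$ from item 3. Let $\mathcal E_i$ be the event that, when the algorithm runs on $G_i$, its first $k_i$ queries and its output $x_{k_i}$ all have value at least $\sigma_i^2T_i$. This event depends only on $\Psi_1,\dots,\Psi_i$ and the algorithm's random seed.

By item 3, $\mathcal E_i$ has conditional probability at least $3/4$ given the seed and $\Psi_1,\dots,\Psi_{i-1}$. Lévy's conditional Borel–Cantelli lemma shows that infinitely many $\mathcal E_i$ occur almost surely.

On $\mathcal E_i$, none of these points enters $\mathcal B_{i+1}$, where $G_i\le\sigma_i^2/2$. The run on $F$ is therefore identical, and

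$$F(x_{k_i})\ge T_i^{-1/(1-2\theta)}\ge c\,k_i^{-1/(1-2\theta)}.$$

This proves Theorem 2. ∎

For Corollary 1, use $\Psi$ itself. Item 2 gives $|\nabla\Psi|^2\ge(c/H)\Psi$, so a rescaling of $\Psi$ belongs to the class when $H$ is a small constant multiple of $L/\mu$. Its initial gap is at most $20H$. By item 3, with probability at least $3/4$, the gap is still at least $H$ after $\Omega(H)$ calls. ∎
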